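\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Causal Survival Analysis with Censoring as the Negative Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider heterogeneous treatment effects on survival when an unmeasured variable drives the treatment, the event and the censoring.
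Nonparametric proximal methods for survival data need two proxies, and most also need censoring to be independent given the observed variables.
We show that informative censoring can replace one of the proxies.
If treatment has no direct effect on censoring, then a single negative-control treatment generically removes both the confounding bias and the bias from dependent censoring, with no model for any hazard.
It identifies the unweighted conditional average effect and the whole distribution of the effect over the confounder.
The confounder may be finite, or continuous with a mildly ill-posed proxy.
For a proxy with $m$ levels and a confounder with $k$ classes, generic identification holds if and only if $3k<4m$, so the proxy may have fewer levels than the confounder.
For finite confounders with a complete proxy, the assumptions have a testable implication, and we give a forest-weighted estimator that converges at the ordinary regression rate and is asymptotically normal within covariate strata.
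\end{abstract}

\section{Introduction}

Observational survival studies face two kinds of selection. Patients are selected into treatment, and they are selected out of follow-up. Causal survival forests \citep{cui2023,athey2019} estimate heterogeneous effects when measured covariates explain both. In many applications, however, the same unmeasured traits, such as frailty or access to care, influence treatment, survival and dropout.

Proximal causal inference \citep{kuroki2014,miao2018,shi2020,cui2024,kallus2021} adjusts for an unmeasured confounder through a pair of proxies: a negative-control treatment and a negative-control outcome. It has been extended to censored outcomes \citep{ying2022,brahma2026}. Our starting point is the work of Gao et al.\ \citep{gao2026}, who combine it with causal survival forests. Their method needs both proxies and assumes independent censoring given the observed variables. They list three limitations: the target is a weighted effect, the negative-control assumptions cannot be verified, and the bridge equations are ill-posed. Ying \citep{ying2024} allows censoring to depend on latent factors, again with two proxies.

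A competing event has been used as a negative-control outcome before, under structural restrictions. Li et al.\ \citep{li2025} assume additive hazards and a location-shift confounder. Ashby et al.\ \citep{ashby2025} assume that the two cause-specific hazard ratios are equally biased. Both exclude modification of the effect by the confounder on their hazard scale. Dependent censoring is unidentified without further assumptions \citep{tsiatis1975}. Identification from regressors or exclusion restrictions has relied on proportional hazards or accelerated failure times \citep{heckman1989,abbring2003}, or on an Archimedean copula \citep{hiabu2023,akhmedov2026,tedesco2026}.

In the conditional independence assumption of \citep{gao2026}, the censoring time has the same position as the negative-control outcome. This suggests using it as one. The difficulty is that it is hidden whenever the event comes first, and the event depends on treatment. We turn this difficulty into the source of identification. Within one latent type, the censoring hazard is the same under both treatments. Within a mixture of types it generally is not, because treatment changes which types remain at risk. The latent types can therefore be recognized as \emph{the reweightings of the proxy strata whose censoring hazard does not respond to treatment}. Our contributions are the following.
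\begin{enumerate}
\item \textit{Method}. We express the confounding bias as a weighted two-sample rank statistic for censoring, with a weight that solves an observable linear equation (Proposition~\ref{prop:bridge}).
\item \textit{Identification}. For generic hazards, one proxy identifies the entire latent model, and hence the unweighted heterogeneous effect (Theorem~\ref{thm:id}). No hazard model or copula is assumed. To our knowledge this is new even for dependent censoring in a randomized trial.
\item \textit{Sharp threshold}. With $m$ proxy levels and $k$ latent classes, generic identification holds exactly when $3k<4m$ (Theorem~\ref{thm:threshold}). The rank conditions of \citep{miao2018,shi2020} require two proxies with at least $k$ levels each.
\item \textit{Estimation}. For finite confounders, a ridge regression and an eigendecomposition on forest-weighted data estimate the effect at the ordinary regression rate (Theorem~\ref{thm:est}). The same quantities give a rank restriction that can refute the assumptions.
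\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:background} gives the setup. Section~\ref{sec:method} develops the method and states the main theorems. Section~\ref{sec:examples} checks their conditions in examples, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the appendix.

\section{Background}\label{sec:background}

We state the model and then explain why a single proxy does not ordinarily suffice.

\subsection{Problem Formulation}

A unit has a binary treatment $A$, covariates $X$, an unobserved confounder $U$ and a negative-control treatment $Z$, with values in Polish spaces. Its potential event and censoring times are $T(a)$ and $C(a)$. Put $Y(a)=\min\{T(a),C(a)\}$ and $\Delta(a)=\mathbf 1\{T(a)\le C(a)\}$. Follow-up ends at a horizon $h$. The record $O(a)$ is $(Y(a),\Delta(a))$ if $Y(a)\le h$, and otherwise says only that $Y(a)>h$. We observe independent copies of $(X,A,Z,O)$, where $O=O(A)$.

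We assume overlap, $0<\PP(A=1\mid U,X)<1$, and for $a\in\{0,1\}$,
\begin{align}
&(A,Z)\perp (T(a),C(a))\mid U,X, \label{eq:nc}\\
&T(a)\perp C(a)\mid U,X, \label{eq:latent}\\
&C(0)\text{ and }C(1)\text{ have the same law given }(U,X). \label{eq:excl}
\end{align}
Condition \eqref{eq:nc} is the assumption of \citep{gao2026} with the negative-control outcome removed. It allows $Z$ to affect $A$. Condition \eqref{eq:latent} lets $T$ and $C$ be dependent through $U$. Condition \eqref{eq:excl} makes censoring a negative control. Remark~\ref{rmk:causes} shows that it is needed for only one recorded cause of censoring.

We fix $X=x$ and suppress it where possible. Given $U=u$, let $T(a)$ have hazard $\mu_a(t,u)$ and let $C(a)$ have hazard $\lambda(t,u)$. The hazards are bounded and continuous in $t\in[0,h]$. Define
\[
S_a(t,u)=e^{-\int_0^t\mu_a(s,u)ds},\qquad
R_a(t,u)=S_a(t,u)\,e^{-\int_0^t\lambda(s,u)ds},\qquad
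\theta_t(u)=\frac{S_1(t,u)}{S_0(t,u)}=\frac{R_1(t,u)}{R_0(t,u)} .
\]
These are the survival function, the probability of remaining at risk, and the causal survival ratio. We write $R_a(t)$ and $\lambda(t)$ for the corresponding functions of $u$. The estimands are
\[
\tau(x,u)=S_1(h,u)-S_0(h,u)\quad\text{or}\quad \tau(x,u)=\int_0^h\{S_1(t,u)-S_0(t,u)\}\,dt,
\]
for survival probability and restricted mean survival time, and $\tau(x)=\E[\tau(x,U)\mid X=x]$. Every result covers both choices.

A \emph{model} consists of a law of $(U,A,Z)$ and hazards as above. Two models are \emph{equivalent} if they give the same law of $(A,Z,O)$. A property is \emph{generic} if it holds on a residual set, that is, a set containing a countable intersection of dense open sets, in the $C^\infty$ topology on positive hazards.

\subsection{Negative Control and Mixture Preliminaries}

Let $\cT_a\zeta=\E[\zeta(U)\mid Z,A=a]$. As usual, $Z$ is \emph{complete} if $\cT_0$ and $\cT_1$ are injective on bounded functions, up to null sets. By \eqref{eq:nc} and \eqref{eq:latent}, the data determine
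\begin{equation}\label{eq:observed}
\cT_aR_a(t)=\PP(Y>t\mid Z,A=a),\qquad
\cT_a\{\lambda(t)R_a(t)\}=\partial_t\,\PP(Y\le t,\Delta=0\mid Z,A=a).
\end{equation}
We use two kinds of model.
\begin{itemize}
\item A model is \emph{finite} if $U$ takes values in $\cU=\{1,\dots,k\}$, each with positive probability. We then read $C^\infty(\cU)$ as $\R^k$. If $Z$ has $m$ levels, let $K_a$ be the $m\times k$ matrix with entries $\PP(A=a,Z=z,U=u)$. Completeness means that $K_0$ and $K_1$ have rank $k$.
\item A model is \emph{smooth} if $U$ and $Z$ take values in compact manifolds $\cU$ and $\mathcal Z$, possibly with boundary, $Z$ has full support in both arms, the hazards are continuous maps from $[0,h]$ to $C^\infty(\cU)$, and each $\cT_a$ is a bijection from $C^\infty(\cU)$ to $C^\infty(\mathcal Z)$.
\end{itemize}
The bijection expresses mild ill-posedness, of any order. It holds on a torus when $U$ has a smooth positive density in each arm and $Z$ is $U$ plus independent noise whose Fourier coefficients are bounded below in modulus by an inverse polynomial. The noise law need not be known.

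A variable that shifts only the weights of a mixture determines its components only up to a linear change of basis \citep{henry2014}. Here there is one unknown change of basis for each arm. Condition \eqref{eq:latent} does not restrict them, because any law of $(Y,\Delta)$ can be written with independent $T$ and $C$ \citep{tsiatis1975}. All further information must come from \eqref{eq:excl}.

\section{Method}\label{sec:method}

\subsection{A Bridge Function Built from Censoring}

Compare a control of type $u$ with a treated unit of type $v$. Put
\[
b_{t,\zeta}(u,v)=R_0(t,u)R_1(t,v)\{\zeta(v)-\zeta(u)\},\qquad g_t=b_{t,\lambda(t)}.
\]
So $g_t$ is the difference of their censoring hazards, multiplied by the probability that both are at risk. Draw $(Z,U,O)$ from the control arm and, independently, $(\tilde Z,\tilde U,\tilde O)$ from the treated arm. For a bounded weight $w$ that vanishes outside $[0,h]$, the Gehan-type kernel \citep{gehan1965}
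\[
\Gamma_w=w(\tilde Y)\mathbf 1\{\tilde\Delta=0,\ \tilde Y<Y\}-w(Y)\mathbf 1\{\Delta=0,\ Y<\tilde Y\}
\]
is observable, and $\E[\Gamma_w\mid U=u,\tilde U=v]=\int_0^h w(t)g_t(u,v)\,dt$. This vanishes when $u=v$, whatever the treatment does to survival.

\begin{proposition}[Censoring bridge]\label{prop:bridge}
Let $U$ be arbitrary, $Z$ complete and $\psi$ bounded. If $w$ is such that $\E[\psi(\tilde O)-\Gamma_w\mid Z,\tilde Z]$ does not depend on $\tilde Z$, then
\[
\E[\psi(O(1))\mid A=0]=\E[\psi(O(1))\mid A=1]-\E\,\Gamma_w .
\]
\end{proposition}

Thus $w$ acts as a bridge function, and $\E\,\Gamma_w$ is the confounding bias. To remove the censoring bias as well, the censoring hazard must vary enough over types and times.

\begin{definition}\label{def:rich}
Censoring in a finite or smooth model is \emph{rich} if $b_{t,\zeta}$ lies in the closed linear span of $\{g_s:0\le s\le h\}$ in $C^\infty(\cU\times\cU)$, for all $t\in[0,h]$ and $\zeta\in C^\infty(\cU)$.
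\end{definition}

Richness takes the place of completeness of a negative-control outcome. In a finite model it guarantees a bridge for every $\psi$: solve $\int w g_t\,dt=b_{0,\phi}$ with $\phi(u)=\E[\psi(O(1))\mid U=u]$.

\subsection{Oracle Procedure}\label{sec:oracle}

Let $Z$ have $m$ levels. Define observable vectors and matrices by
\begin{gather*}
r_a(t)=\bigl(\PP(A=a,Z=z,Y>t)\bigr)_z,\qquad F_a(t)=\bigl(\PP(A=a,Z=z,Y\le t,\Delta=0)\bigr)_z,\\
M(s)=\int_0^s\bigl\{r_0(t)\,dF_1(t)^\top-dF_0(t)\,r_1(t)^\top\bigr\},\qquad
\cM f=\int_0^h f(s)M(s)\,ds,\quad f\in L^2[0,h].
\end{gather*}

\begin{proposition}\label{prop:oracle}
Suppose $Z$ has $m\ge2$ levels and is complete.
\begin{enumerate}
\item[(a)] The rank of $\cM$ is at most $m(m-1)$. If it equals $m(m-1)$, then $k=m$, censoring is rich, and the curves $\theta_\cdot(u)$ are distinct.
\item[(b)] Suppose $k=m$ and censoring is rich. Put $\Theta_t=K_0\diag(\theta_t)^{-1}K_1^{-1}$. For $e\in\R^m$, the vector $\eta=\Theta_te$ is the only one for which $r_0(t)e^\top-\eta\,r_1(t)^\top$ lies in the range of $\cM$.
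\end{enumerate}
\end{proposition}

The range of $\cM$ lies in a space of dimension $m^2$, so (a) is a testable restriction. It also gives an observable criterion for the relevance conditions used below. By (b), the data determine
\begin{equation}\label{eq:eigen}
\Theta_t^{-1}\Theta_0=K_1\diag(\theta_t)K_1^{-1}.
\end{equation}
The eigenvalues are the causal survival ratios of the latent classes. If they are distinct, the eigenvectors give $K_1$, and then $K_0=\Theta_0K_1$. Diagonalization is a standard tool for latent classes with three conditionally independent measurements \citep{hu2008,allman2009,kuroki2014}. Here the matrix comes from one proxy and one censored time.

\subsection{Empirical Procedure}

We take $k=m$. Let $\omega_1,\dots,\omega_n\ge0$ be weights that sum to one and localize the sample at $x$. They may depend on $X_1,\dots,X_n$ and on independent data, as in a forest grown on a separate sample \citep{athey2019}. Hats denote weighted empirical versions. With the Frobenius norm on matrices, the loss is
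\begin{equation}\label{eq:loss}
\ell_{t,e}(\eta,f)=\bigl\|\hat r_0(t)e^\top-\eta\,\hat r_1(t)^\top-\hat\cM f\bigr\|^2+\rho^2\bigl(\|\eta\|^2+\|f\|^2\bigr).
\end{equation}

\begin{algorithm}[H]
\caption{Effect estimation with censoring as the negative control}\label{alg}
\begin{algorithmic}[1]
\Require Data, weights $\omega_i$, penalty $\rho$, and a time $t_*\in(0,h]$
\State For $t\in\{0,t_*\}$ and each coordinate vector $e$, minimize \eqref{eq:loss} and set $\hat\Theta_te=\hat\eta$.
\State Let $\hat K_1$ have as columns the eigenvectors of $\hat\Theta_{t_*}^{-1}\hat\Theta_0$, scaled so that their sum is $\hat r_1(0)$.
\State Set $\hat K_0=\hat\Theta_0\hat K_1$, and let $\hat\pi_u$ be the $u$th column sum of $\hat K_0+\hat K_1$.
\State Set $\hat R_a(t)=\hat K_a^{-1}\hat r_a(t)$ and $\hat S_a(t,u)=\hat R_a(t,u)\exp\int_0^t\{\hat K_0^{-1}d\hat F_0(s)\}_u/\hat R_0(s,u)$.
\State \Return the plug-in $\hat\tau(x,u)$ and $\hat\tau(x)=\sum_u\hat\pi_u\hat\tau(x,u)$, or zero if a step is undefined over $\R$.
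\end{algorithmic}
\end{algorithm}

\subsection{Theories}

The \emph{competitors} of a finite model with complete $Z$ are all equivalent models with complete $Z$, on any latent space. The competitors of a smooth model are all equivalent smooth models. Competitors need not have rich censoring or heterogeneous effects.

\begin{theorem}[Identification from one proxy]\label{thm:id}
Consider a finite model with complete $Z$, or a smooth model.
\begin{enumerate}
\item[(a)] If censoring is rich, every competitor gives the same law of the curve $\theta_\cdot(U)$ and the same laws of $O(0)$ and $O(1)$.
\item[(b)] Suppose also that $u\mapsto\theta_\cdot(u)$ is injective and, in the smooth case, that the differentials $\{d\theta_t(u):t\le h\}$ span the cotangent space at each $u$. Then for each competitor, with confounder $U'$, there is a map $\iota$ such that $(\iota(U'),A,Z)$ has the law of $(U,A,Z)$ and, almost surely,
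\[
\mu_a'(\cdot,U')=\mu_a(\cdot,\iota(U')),\qquad \lambda'(\cdot,U')=\lambda(\cdot,\iota(U')).
\]
In particular, both counterfactual survival curves, $\tau(x)$ and the law of $\tau(x,U)$ are identified.
\item[(c)] For every pair of event hazards in $C^\infty([0,h]\times\cU)$, a generic censoring hazard is rich.
\end{enumerate}
\end{theorem}

\begin{remark}[The role of heterogeneity]\label{rmk:het}
Part (a) holds with or without a treatment effect. It identifies the share of the population whose type benefits, $\PP\{S_1(h,U)>S_0(h,U)\}$.

The injectivity in (b) cannot be dropped. Suppose that $K_0,K_1$ have positive entries and $\theta_\cdot(1)=\theta_\cdot(2)$. Move a small random part of class 2 into class 1, selecting on $(A,Z)$ so that this part has the same law of $(A,Z)$ as class 1. The risk set of the enlarged class has the same composition in both arms, and hence the same censoring hazard. Taking its cause-specific hazards as $\mu_a$ and $\lambda$ gives an equivalent model, in which this class has the biased Kaplan--Meier limits as its survival curves. Effect modification by $U$, which forces a weighted target in \citep{gao2026}, is here what identifies the unweighted one.
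\end{remark}

\begin{remark}[Censoring that treatment affects]\label{rmk:causes}
Suppose there are further, separately recorded causes of exit, such as withdrawal for toxicity. Let them satisfy \eqref{eq:nc}, let all causes be independent given $(U,X)$, and let their hazards depend freely on $A$ and $U$. Apply Theorem~\ref{thm:id} with these causes merged into the event. Under (b), the merged model is identified, and each cause-specific hazard follows by inverting $\cT_a$ as in \eqref{eq:observed}. So \eqref{eq:excl} is needed for one cause only, such as relocation or an unrelated death.
\end{remark}

We next drop completeness of $Z$.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Consider finite models in which $Z$ has $m$ levels and $U$ has $k$ classes.
\begin{enumerate}
\item[(a)] Let $3k<4m$. Suppose that in each of $K_0$ and $K_1$, every $\min(k,m)$ columns are linearly independent. Suppose that the $3k$ functions $R_0(\cdot,u)$, $R_1(\cdot,u)$, $\lambda(\cdot,u)$ satisfy no nonzero polynomial equation on any subinterval of $[0,h]$; this holds for generic hazards. Then every equivalent model with at most $k$ classes equals the true one up to relabeling.
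\item[(b)] Let $3k\ge4m$. There are $\epsilon>0$ and a nonempty open set of models, each of which is equivalent to $k$-class models attaining every value of $\tau(x)$ in $(-\epsilon,\epsilon)$.
\end{enumerate}
\end{theorem}

The threshold comes from a count. At each time, \eqref{eq:observed} supplies $4m$ numbers, while \eqref{eq:excl} leaves $3k$ latent ones. The substance of (a) is that any surplus, even of one, also determines the unknown matrices $K_0$ and $K_1$ globally. For example, one four-level proxy suffices for five latent classes. Randomized trials, where $K_0$ and $K_1$ are proportional, are included. The proof uses tangent spaces in the manner of work on tensor identifiability \citep{chiantini2012}.

\begin{theorem}[Estimation]\label{thm:est}
Suppose that at $x$ we have $k=m$, $Z$ is complete and censoring is rich. Suppose that the laws of $(A,Z,O)$ given $X=x'$ and given $X=x$ are within $L\|x'-x\|^\gamma$ in total variation, for all $x'$ and some $\gamma\in(0,1]$. Put
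\[
\delta_n=\Bigl(\sum_i\omega_i^2\Bigr)^{1/2}+\sum_i\omega_i\|X_i-x\|^\gamma .
\]
\begin{enumerate}
\item[(a)] Let $\rho=\delta_n$. Conditionally on covariates and weights, $\E\|\hat\Theta_t-\Theta_t\|\le C\delta_n$, where $C$ depends only on $t$, $L$ and the model at $x$. If $\delta_n\to0$ in probability, the eigenvalues of $\hat\Theta_t^{-1}\hat\Theta_0$ estimate the values $\theta_t(u)$ with error $O_p(\delta_n)$, whether or not these are distinct. If the values $\theta_{t_*}(u)$ are distinct, then also $\hat\tau(x)-\tau(x)=O_p(\delta_n)$.
\item[(b)] Let $\PP(X=x)>0$, let the weights be uniform on the $n_x$ units with $X_i=x$, and let $\rho=n_x^{-1/3}$. If the values $\theta_{t_*}(u)$ are distinct, then $\sqrt{n_x}\{\hat\tau(x)-\tau(x)\}$ converges in law to a centered normal variable.
\end{enumerate}
\end{theorem}

If $X\in\R^{d_X}$ has a density bounded below near $x$, nearest-neighbor weights give $\delta_n=O_p(n^{-\gamma/(2\gamma+d_X)})$. This is the usual pointwise rate for regression without confounding or censoring.

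\section{Examples}\label{sec:examples}

\begin{example}[Binary confounder]
Let $k=2$ and $\lambda(t,1)\ne\lambda(t,2)$ for all $t$. Each $b_{t,\zeta}$ is then a multiple of $g_t$, so censoring is rich. No genericity is needed. The whole model is identified if a binary $Z$ is associated with $U$ in each arm, one class drops out faster than the other, and the two survival ratios differ at some time.
\end{example}

\begin{example}[Weibull frailty]
Let $\cU\subset(0,\infty)$ be a finite set or a compact interval. Take $\lambda(t,u)=u$ and $\mu_a(t,u)=uc^a\kappa t^{\kappa-1}$, with hazard ratio $c\ne1$ and shape $\kappa>1$. The event model has the form used in the simulations of \citep{gao2026}. Here $\theta_t(u)=\exp\{-u(c-1)t^\kappa\}$ satisfies the condition in Theorem~\ref{thm:id}(b), and
\[
g_t(u,v)=(v-u)\exp\{-(u+v)t-(u+cv)t^\kappa\}.
\]
For finite $\cU$, the off-diagonal entries are analytic in $t>0$ and decay at different rates, so they are linearly independent and censoring is rich.

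For an interval, let $\kappa$ be irrational and let a continuous linear functional annihilate every $g_t$. Expanding in the distinct powers $t^{i+j\kappa}$ shows that it annihilates every $(v-u)(u+v)^i(u+cv)^j$. By density of polynomials, it annihilates $(v-u)$ times any smooth function, and hence every $b_{t,\zeta}$. Censoring is rich by the Hahn--Banach theorem.

For a proxy on $\cU=\mathcal Z=[1,2]$, let $Z$ have a positive density in each arm. Let $U-1=(Z-1)V$, where $V\sim\mathrm{Beta}(\nu_a,1)$ is independent of $Z$ in arm $a$. Then $\cT_a^{-1}\phi(u)=\phi(u)+(u-1)\phi'(u)/\nu_a$, so the model is smooth. Theorem~\ref{thm:id} identifies it without knowledge of any of these functional forms.
\end{example}

\section{Discussion}\label{sec:discussion}

We have shown that censoring driven by the confounder carries enough information to replace a negative-control outcome and to correct its own bias. The target is the unweighted effect. For finite confounders, the assumptions can be refuted and the number of proxy levels required is known exactly.

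There are three limitations. First, \eqref{eq:excl} needs a scientific justification for some cause of exit, and passing the rank restriction does not prove it. Second, the constants in Theorem~\ref{thm:est} grow when the proxy is weak, the classes have similar censoring hazards, or the effects are nearly homogeneous. We report no numerical experiments. Third, for a continuous confounder, Theorem~\ref{thm:id} excludes severely ill-posed proxies such as those with Gaussian noise. Only Proposition~\ref{prop:bridge} applies to them.

Our estimator covers $k=m$. Rates for a continuous confounder and for the range $m<k<4m/3$ remain open, as does an extension to time-varying confounders.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:bridge}}

Put $\phi(v)=\E[\psi(O(1))\mid U=v]$, $D(u,v)=\phi(v)-\int wg_t(u,v)\,dt$ and $\bar D(u)=\E D(u,\tilde U)$. By \eqref{eq:nc}, the hypothesis says that $\E[D(U,\tilde U)-\bar D(U)\mid Z,\tilde Z]=0$.

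Multiply by the indicator that $\tilde Z$ lies in a set from a countable generating algebra, and integrate out the treated unit. Completeness in arm $0$ shows that $\E[D(u,\tilde U)-\bar D(u)\mid\tilde Z]=0$ for almost every $u$. Completeness in arm $1$ and overlap then give $D(u,v)=\bar D(u)$ for $P_U\otimes P_U$-almost every $(u,v)$.

The diagonal may be a null set, so one more step is needed. Let $\nu$ be the law of
\[
\xi(U)=\bigl(R_0(\cdot,U),R_1(\cdot,U),\lambda(\cdot,U),\phi(U),\bar D(U)\bigr)
\]
in the separable space $C[0,h]^3\times\R^2$. The difference $D(u,v)-\bar D(u)$ is a continuous function of $(\xi(u),\xi(v))$. It vanishes $\nu\otimes\nu$-almost everywhere, and therefore on $\operatorname{supp}\nu\times\operatorname{supp}\nu$. Hence $\bar D(U)=D(U,U)=\phi(U)$ almost surely. Taking expectations in arm $0$ proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:oracle}}

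Completeness embeds the bounded functions of $U$ in $\R^m$, so the model is finite with $k\le m$. We have $r_a(t)=K_aR_a(t)$ and $M(s)=K_0(\int_0^sg_t\,dt)K_1^\top$. By continuity in $t$, the range of $\cM$ is $K_0\spn\{g_t\}K_1^\top$.

(a) Every $g_t$ has zero diagonal, so the rank is at most $k(k-1)$. If it is $m(m-1)$, then $k=m$ and the $g_t$ span all matrices with zero diagonal. These include every $b_{t,\zeta}$. If $\theta_\cdot(u)=\theta_\cdot(v)$ with $u\ne v$, then $g_t(u,v)=-g_t(v,u)$ for all $t$, which is impossible.

(b) Let $E(\eta,f)=r_0(t)e^\top-\eta\,r_1(t)^\top-\cM f$. Then
\begin{equation}\label{eq:diag}
\bigl\{K_0^{-1}E(\eta,f)K_1^{-\top}\bigr\}_{uu}=R_1(t,u)\,\bigl\{K_0^{-1}(\Theta_te-\eta)\bigr\}_u ,
\end{equation}
which gives uniqueness. For existence, put $\zeta(u)=(K_1^{-1}e)_u/R_1(t,u)$. Then $E(\Theta_te,0)=K_0b_{t,\zeta}K_1^\top$, which lies in the range of $\cM$ by richness. \qed

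\subsection{Proof of Theorem~\ref{thm:id}}

Primes refer to a competitor.

\emph{Step 1: comparison maps.} We construct linear maps $B_a$ from $C^\infty(\cU)$ to bounded functions of $u'$ such that $\cT_a'B_a=\cT_a$ and each $\zeta\mapsto B_a\zeta(u')$ is continuous.

In the smooth case, $\cT_a$ and $\cT_a'$ are contractions in the supremum norm. By the closed graph and open mapping theorems they are isomorphisms of Fr\'echet spaces. Set $B_a=(\cT_a')^{-1}\cT_a$.

In the finite case, the vectors $R_0(t)$ and $\lambda(t)R_0(t)$, $t\le h$, span $\R^k$. Indeed, if $c$ annihilates them, then $\sum_uc_u=0$ and $\sum_uc_ug_t(u,v)=0$ for all $t$ and $v$. By richness, $0=\sum_uc_ub_{0,\zeta}(u,v)=-c\cdot\zeta$ for all $\zeta$, so $c=0$. The same holds in arm $1$. In each arm choose a basis among these vectors, and let $B_a$ send each basis vector to its primed counterpart. Then $\cT_a'B_a=\cT_a$ by \eqref{eq:observed}.

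In both cases, \eqref{eq:observed} and injectivity of $\cT_a'$ give
\begin{equation}\label{eq:transfer}
B_aR_a(t)=R_a'(t),\qquad B_a\{\lambda(t)R_a(t)\}=\lambda'(t)R_a'(t).
\end{equation}
By overlap and continuity in $t$, this holds for all $t$ and $a$ outside one null set of $u'$. Taking $t=0$ gives $B_a1=1$.

\emph{Step 2: proof of (a).} Fix $u'$ outside that set, and put $p(\zeta)=B_0\zeta(u')$ and $q(\zeta)=B_1\zeta(u')$. The functional $p\otimes q$ is continuous on $C^\infty(\cU\times\cU)$. By \eqref{eq:transfer},
\[
(p\otimes q)(g_t)=R_0'(t,u')R_1'(t,u')\{\lambda'(t,u')-\lambda'(t,u')\}=0 .
\]
By richness it annihilates every $b_{t,\zeta}$, that is,
\[
R_0'(t,u')\,q\{R_1(t)\zeta\}=R_1'(t,u')\,p\{R_0(t)\zeta\}.
\]
At $t=0$ this says $p=q$, so we write $B=B_0=B_1$. Replacing $\zeta$ by $\zeta/R_0(t)$ then gives
\begin{equation}\label{eq:mult}
B(\theta_t\zeta)=\theta_t'\,B\zeta .
\end{equation}
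Since $\cT_a'B=\cT_a$ in both arms,
\begin{equation}\label{eq:means}
\E'[B\zeta(U')\mid A,Z]=\E[\zeta(U)\mid A,Z].
\end{equation}
By \eqref{eq:mult}, $B$ maps $\theta_{t_1}\cdots\theta_{t_j}$ to $\theta'_{t_1}\cdots\theta'_{t_j}$. The two bounded random curves therefore have the same mixed moments, and so the same law. Applying \eqref{eq:means} to the functions in \eqref{eq:transfer}, and averaging over $(A,Z)$, gives the laws of $O(0)$ and $O(1)$.

\emph{Step 3: proof of (b).} By \eqref{eq:mult}, $p$ annihilates the ideal $\mathcal I$ of $C^\infty(\cU)$ generated by the functions $\theta_t-\theta'_t(u')$. If these had no common zero, compactness would give a positive finite sum of their squares. Then $1\in\mathcal I$, contradicting $p(1)=1$. By injectivity the common zero is unique; call it $\iota(u')$.

In the smooth case, finitely many of the generators are local coordinates at $\iota(u')$. (At a boundary point, first extend them smoothly across the boundary.) Taylor's formula near this point, sums of squares away from it, and a partition of unity show that $\zeta-\zeta(\iota(u'))\in\mathcal I$ for every $\zeta$. In the finite case this is immediate. Thus $B\zeta=\zeta\circ\iota$, which also shows that $\iota$ is measurable. Now \eqref{eq:means} gives the equality of laws, and \eqref{eq:transfer} gives the equality of hazards.

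\emph{Step 4: proof of (c).} Fix a rational $t\in(0,h)$, a function $\zeta$ from a countable dense subset of $C^\infty(\cU)$, and an integer $j\ge1$. Consider the set of $\lambda$ for which $b_{t,\zeta}$ has $C^j$-distance less than $1/j$ from $\spn\{g_s\}$. This set is open. By Baire's theorem and continuity of $b_{t,\zeta}$ in $(t,\zeta)$, it suffices to prove that it is dense.

Fix $\lambda$ and $N\ge1$. Let $\chi$ be smooth and compactly supported, with $\chi(y)=y^{N+1}/(N+1)!$ near zero. Put
\[
\chi_\delta(s)=\delta^{N+1/2}\chi\{(s-t)/\delta\},\qquad \lambda^\delta(s,u)=\lambda(s,u)+\zeta(u)\,\partial_s\chi_\delta(s).
\]
Then $\lambda^\delta\to\lambda$ in $C^{N-1}$ as $\delta\to0$. For small $\delta$ we have $R_a^\delta=R_ae^{-\zeta\chi_\delta}$, so $R_a^\delta$ and $R_a$ have the same time derivatives at $t$ up to order $N$. Those of $\lambda^\delta$ and $\lambda$ agree up to order $N-1$ and differ by $\delta^{-1/2}\zeta$ at order $N$. Hence $b^\delta_{t,\zeta}=b_{t,\zeta}$ and
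\[
\delta^{1/2}\,\partial_s^Ng_s^\delta\big|_{s=t}=b_{t,\zeta}+\delta^{1/2}\,\partial_s^Ng_s\big|_{s=t}.
\]
The left side lies in the closed span of the $g_s^\delta$, and the last term tends to zero. So $\lambda^\delta$ belongs to the set for small $\delta$. Since $N$ is arbitrary, the set is dense. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

Let $\alpha_u$ and $\beta_u$ be the columns of $K_0$ and $K_1$, and put $d=k-m$. For $\xi=(s_0,s_1,\lambda)\in\mathbb C^{3k}$ and $\Lambda=\diag(\lambda)$, define
\[
\Phi_K(\xi)=(K_0s_0,\ K_0\Lambda s_0,\ K_1s_1,\ K_1\Lambda s_1)\in\mathbb C^{4m}.
\]
Knowing the observed law is the same as knowing the curve $\Phi_K(\xi(t))$, where $\xi(t)=(R_0(t),R_1(t),\lambda(t))$. Dot products below are bilinear. Call $H=(p_0,q_0,p_1,q_1)$ \emph{normal} at $\xi$ if it annihilates the image of the derivative $D\Phi_K(\xi)$. This means that for every $u$,
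\begin{equation}\label{eq:normal}
(p_0+\lambda_uq_0)\cdot\alpha_u=0,\qquad (p_1+\lambda_uq_1)\cdot\beta_u=0,\qquad s_{0u}\,q_0\cdot\alpha_u+s_{1u}\,q_1\cdot\beta_u=0 .
\end{equation}
Given $(p_0,q_0)$, put $\Psi(\alpha,\beta)=\bigl((q_0\cdot\alpha)\beta,\,-(p_0\cdot\alpha)\beta\bigr)\in\mathbb C^{2m}$.

\begin{lemma}\label{lem:columns}
Let $1\le d<m/3$, and let every $m$ columns of $K_0$, and of $K_1$, be independent. Let $\alpha'$ and $\beta'$ be nonzero. Suppose that $\Psi(\alpha',\beta'),\Psi(\alpha_1,\beta_1),\dots,\Psi(\alpha_k,\beta_k)$ are linearly dependent for every $(p_0,q_0)$. Then, for some $u$, $\alpha'$ is parallel to $\alpha_u$ and $\beta'$ is parallel to $\beta_u$.
\end{lemma}

\begin{proof}
Suppose there is no such $u$. Note that $m\ge2d+2$. For a set $I$ of $d$ indices, let
\[
L_I=\spn\{\alpha',\alpha_u:u\in I\},\qquad J(I)=\{u:\alpha_u\in L_I\}.
\]
Then $d\le|J(I)|\le d+1$. We claim that $\beta'\notin\spn\{\beta_u:u\in J(I)\}$ for some $I$.

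This is clear unless $\beta'$ is a combination of at most $d+1$ of the $\beta_u$. Such a representation is unique, because $2d+2\le m$. Its support contains an index $j$ with $\alpha_j$ not parallel to $\alpha'$. For a support of size one this is our supposition, and otherwise it holds because no two $\alpha_u$ are parallel. Choose disjoint $d$-sets $I_1,I_2$ that avoid $j$. If $j$ belonged to both $J(I_1)$ and $J(I_2)$, then $\alpha'$ would lie in $\spn\{\alpha_j,\alpha_u:u\in I_i\}$ for $i=1,2$. These $2d+1$ columns are independent, so $\alpha'$ would be parallel to $\alpha_j$. Hence one of the two sets $J(I_i)$ omits $j$, and uniqueness of the representation proves the claim.

For this $I$, write $J=J(I)$. Choose $p_0$ to annihilate $L_I$ but no $\alpha_u$ with $u\notin J$. Choose $q_0$ to annihilate none of $\alpha',\alpha_1,\dots,\alpha_k$. Consider a linear relation among the $k+1$ vectors. Its second block involves only the $\beta_u$ with $u\notin J$. There are at most $k-d=m$ of these, so their coefficients vanish. Its first block then involves only $\beta'$ and the $\beta_u$ with $u\in J$, which are independent. So the relation is trivial, a contradiction.
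\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
\emph{Step 1: the hazard condition is generic.} Take the $3k$ hazards to be $e^{c_jt}$, with positive $c_j$ that are linearly independent over $\mathbb Q$. The logarithm of the ratio of two distinct monomials in $\xi(t)$ is a constant plus a nonzero combination of $t$ and the $e^{c_jt}$. It tends to $\pm\infty$ as $t\to\infty$. The monomials are therefore linearly independent on $\R$ and, being analytic, on every interval.

Fix a rational subinterval and a degree. The monomials up to that degree are independent there if and only if their Gram determinant is nonzero, which is an open condition. Along the segment from any given hazards to those above, the determinant is analytic and not identically zero. So the condition is dense, and Baire's theorem applies.

\emph{Step 2: the case $k\le m$.} The off-diagonal entries of $g_t$ are independent polynomials in $\xi(t)$. As in Proposition~\ref{prop:oracle}(a), censoring is rich and the curves $\theta_\cdot(u)$ are distinct. The vectors $K_aR_a(t)$ span a space of dimension $k$. An equivalent model with at most $k$ classes therefore has exactly $k$, and its proxy is complete. Theorem~\ref{thm:id}(b) gives the result. From now on $1\le d<m/3$, so $4d<k$.

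\emph{Step 3: normal vectors.} Let the columns of the $k\times d$ matrix $N_a$ form a basis of $\ker K_a$. Any $d$ rows of $N_a$ are independent, since otherwise some $m$ columns of $K_a$ would be dependent. Suppose all $s_{au}\ne0$, and let $D_a=\diag(s_a)^{-1}$. By \eqref{eq:normal}, the map
\[
H\mapsto y,\qquad y_u=s_{0u}\,q_0\cdot\alpha_u=-s_{1u}\,q_1\cdot\beta_u,
\]
identifies the normal vectors with those $y$ for which $D_ay$ and $\Lambda D_ay$ lie in the row space of $K_a$, for $a=0,1$. These $y$ form the left kernel of the $k\times4d$ matrix
\[
Q(\xi)=[\,D_0N_0,\ \Lambda D_0N_0,\ D_1N_1,\ \Lambda D_1N_1\,].
\]
Every $4d\times4d$ minor of $Q$ is a nonzero polynomial in the variables $(1/s_{0u},1/s_{1u},\lambda_u)$. To see this, split its rows into four groups of size $d$, and give the variables the values $(1,0,0)$, $(1,0,1)$, $(0,1,0)$ and $(0,1,1)$ on the four groups. The result is block triangular with invertible diagonal blocks.

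Where all these minors are nonzero, the normal space has dimension $k-4d=4m-3k$, so $D\Phi_K(\xi)$ is injective. Also, each row of $Q$ is a combination of $4d$ other rows. Hence some normal vector has $y_u\ne0$ for every $u$.

\emph{Step 4: equivalent models have the same normal vectors.} Consider an equivalent model with $k'\le k$ classes, matrices $K_a'$ and curve $\xi'(t)$. Let $V$ and $V'$ be the Zariski closures of the images of $\Phi_K$ and $\Phi_{K'}$. Both are irreducible. If a polynomial $P$ vanishes on $V'$, then $P\circ\Phi_K$ vanishes along $\xi(t)$, and so is zero by hypothesis. Thus $V\subseteq V'$. Since $\dim V=3k\ge3k'\ge\dim V'$, we get $V=V'$ and $k'=k$.

By Chevalley's theorem, the image of $\Phi_{K'}$ contains a nonempty Zariski-open subset $V_0$ of $V$. We may take $V_0$ to consist of smooth points. Let $\mathcal G$ be the nonempty Zariski-open set of $\xi$ at which all $s_{au}$ and all minors of Step 3 are nonzero and $\Phi_K(\xi)\in V_0$. For $\xi\in\mathcal G$, the image of $D\Phi_K(\xi)$ is the whole tangent space of $V$. It therefore contains the image of $D\Phi_{K'}(\xi')$ whenever $\Phi_{K'}(\xi')=\Phi_K(\xi)$, and such a $\xi'$ exists. So every $H$ that is normal at $\xi$ satisfies, for each primed class $v$,
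\begin{equation}\label{eq:primed}
(p_0+\lambda'_vq_0)\cdot\alpha'_v=0,\qquad (p_1+\lambda'_vq_1)\cdot\beta'_v=0 .
\end{equation}
Eliminating $\lambda_v'$ shows that $(p_1,q_1)$ annihilates $\Psi(\alpha_v',\beta_v')$.

\emph{Step 5: the columns.} Fix $\xi^*\in\mathcal G$ and a normal vector $H^*$ there with all $y_u^*\ne0$. At $(p_0^*,q_0^*)$, the vectors $\Psi(\alpha_u,\beta_u)$ are nonzero multiples of $(\beta_u,\lambda^*_u\beta_u)$. They are independent because $D\Phi_K(\xi^*)$ is injective. Their annihilator $W(p_0,q_0)$ therefore varies continuously near $(p_0^*,q_0^*)$, where it contains $(p_1^*,q_1^*)$.

Take any $(p_0,q_0)$ near $(p_0^*,q_0^*)$ and any $(p_1,q_1)\in W(p_0,q_0)$ near $(p_1^*,q_1^*)$. Define $\xi$ by
\[
\lambda_u=-\frac{p_0\cdot\alpha_u}{q_0\cdot\alpha_u},\qquad s_{0u}=\frac{y_u^*}{q_0\cdot\alpha_u},\qquad s_{1u}=-\frac{y_u^*}{q_1\cdot\beta_u}.
\]
Then $\xi$ is near $\xi^*$, so it lies in $\mathcal G$, and \eqref{eq:normal} holds. By Step 4, $\Psi(\alpha'_v,\beta'_v)$ is annihilated by a nonempty open subset of $W(p_0,q_0)$, and hence by all of it. So it lies in the span of the $\Psi(\alpha_u,\beta_u)$. This linear dependence holds for an open set of $(p_0,q_0)$. It is a polynomial condition, so it holds for all $(p_0,q_0)$. The primed columns are nonzero by overlap. Lemma~\ref{lem:columns} now gives a map $\iota$ and scalars $c_{av}$ with
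\[
\alpha'_v=c_{0v}\alpha_{\iota(v)},\qquad \beta'_v=c_{1v}\beta_{\iota(v)}.
\]

\emph{Step 6: the hazards.} By hypothesis, $\xi(t)\in\mathcal G$ for a dense set of times. At such a time, choose a normal vector with all $y_u\ne0$ and apply \eqref{eq:primed} to $\xi'(t)$. Comparing with \eqref{eq:normal} gives $\lambda'(t,v)=\lambda(t,\iota(v))$. The vectors $(\alpha_u,\lambda(t,u)\alpha_u)$ are independent, and so are the vectors $(\beta_u,\lambda(t,u)\beta_u)$. Hence $\Phi_K(\xi(t))=\Phi_{K'}(\xi'(t))$ implies
\[
R_a(t,u)=\sum_{v:\,\iota(v)=u}c_{av}R_a'(t,v).
\]
The left side is positive, so $\iota$ is onto and therefore bijective. The identities extend to all $t$ by continuity. At $t=0$ they give $c_{av}=1$. The two models coincide up to $\iota$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Now $d\ge1$ and $k\le4d$. Choose an index set $I\supseteq\{1,2\}$ such that $I$ and its complement each have at most $2d$ elements.

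\emph{Step 1: a base model.} We choose $K_0,K_1$ of rank $m$ so that the intersection $W$ of their row spaces has no nonzero vector supported in $I$, and none supported in $I^c$. For $I$, this requirement is injectivity of
\[
(q_0,q_1)\mapsto\bigl(K_0^\top q_0+K_1^\top q_1,\ (K_0^\top q_0)_{I^c}\bigr).
\]
It is a Zariski-open condition. It holds when $K_0$ and $K_1$ are coordinate projections whose deleted coordinates together cover $I$. The same applies to $I^c$. Both conditions therefore hold for some positive matrices with total mass one.

Take positive hazards that are constant in time. Let $\mu_0=\mu_1$, with different values in classes 1 and 2. Let $\lambda$ take one value on $I$ and another on $I^c$. Then $R_0=R_1$ and $\tau(x)=0$.

The derivative $D\Phi_K(\xi(t))$ is onto for every $t$. Indeed, let $H$ be normal and put $y=K_0^\top q_0$. By \eqref{eq:normal}, both $y$ and $\Lambda y$ lie in $W$. So do the restrictions of $y$ to $I$ and $I^c$, which are linear combinations of them. Thus $y=0$, and then $H=0$.

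\emph{Step 2: a direction that changes only the effect.} Since classes 1 and 2 have the same censoring hazard, the substitution
\[
R_1(\cdot,1)\to(1-\varepsilon)R_1(\cdot,1)+\varepsilon R_1(\cdot,2),\qquad
\beta_1\to\frac{\beta_1}{1-\varepsilon},\qquad
\beta_2\to\beta_2-\frac{\varepsilon\beta_1}{1-\varepsilon}
\]
leaves the observed curve unchanged. The survival difference becomes $\varepsilon\{S_0(t,2)-S_0(t,1)\}$ in class 1 and stays zero in the other classes. For both estimands, $\tau(x)$ has a nonzero derivative in $\varepsilon$ at zero.

\emph{Step 3: openness.} Consider pairs $(K,\xi)$ with $\xi=(s_0,s_1,\lambda)\in C^1([0,h];\R^{3k})$, such that $K_a$, $s_a$, $\lambda$ and $-\partial_t\log s_a-\lambda$ have positive entries. They form an open subset of a Banach space. A pair of total mass one defines a model with $R_a=s_a/s_a(0)$ and matrices $K_a\diag(s_a(0))$. The resulting formula for $\tau(x)$ is smooth on the whole open set.

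Let $\mathcal F(K,\xi)=(\Phi_K\circ\xi,\tau(x))\in C^1([0,h];\R^{4m})\times\R$. At the base model, the derivative of the first component is onto, because $D\Phi_K(\xi(t))$ has a right inverse that is smooth in $t$. By Step 2, the derivative of $\mathcal F$ is onto.

A continuously differentiable map between Banach spaces whose derivative at a point is onto sends neighborhoods of that point to neighborhoods of its image \citep{graves1950}. So the image of $\mathcal F$ contains $\mathcal N\times(-\epsilon,\epsilon)$ for an open neighborhood $\mathcal N$ of the base curve. The total mass is determined by the observed curve. The models whose observed curves lie in $\mathcal N$ therefore form the required open set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

(a) Condition on the covariates and weights, and let
\[
\varepsilon=\max_a\sup_{t\le h}\bigl\{\|\hat r_a(t)-r_a(t)\|+\|\hat F_a(t)-F_a(t)\|\bigr\}.
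\]
The bias of each coordinate is at most $L\sum_i\omega_i\|X_i-x\|^\gamma$. For the centered part, symmetrize, order the units by follow-up time, and apply Doob's inequality. This bounds the mean square of its supremum by $16\sum_i\omega_i^2$. Hence $\E\varepsilon^2\le C\delta_n^2$. All coordinates are bounded and monotone, so integration by parts gives $\sup_s\|\hat M(s)-M(s)\|\le C\varepsilon$.

Let $E$ be the residual in \eqref{eq:diag} and $\hat E$ its empirical version. Then $\|\hat E(\eta,f)-E(\eta,f)\|\le C\varepsilon(1+\|\eta\|+\|f\|)$. Put $\eta_0=\Theta_te$, and let $f_0$ be the minimum-norm solution of $E(\eta_0,f_0)=0$. Comparing the loss at $(\hat\eta,\hat f)$ and at $(\eta_0,f_0)$ gives
\[
\|\hat E(\hat\eta,\hat f)\|\le C(\varepsilon+\rho),\qquad \|\hat\eta\|+\|\hat f\|\le C(1+\varepsilon/\rho).
\]
By \eqref{eq:diag},
\[
\|\hat\eta-\eta_0\|\le C\|E(\hat\eta,\hat f)\|\le C(\varepsilon+\rho)^2/\rho .
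\]
Taking expectations with $\rho=\delta_n$ proves the first claim. As in \citep{kallus2021,bennett2022}, the bridge $f$ itself need not be estimated consistently.

The claim on eigenvalues follows from \eqref{eq:eigen}, the Bauer--Fike theorem and continuity of the spectrum. If the eigenvalues are distinct, then the scaled eigenvectors are real and smooth in a neighborhood of the true matrix and of $r_1(0)=K_1\mathbf 1$. So $\hat K_a$, $\hat\pi$ and, uniformly in $t$, $\hat R_a$ have error $O_p(\delta_n)$. Since $R_0$ is bounded below, another integration by parts gives the same bound for $\hat S_a$, and hence for $\hat\tau(x)$.

(b) Condition on $n_x$ and write $n$ for it. Put $J\eta=\eta\,r_1(t)^\top$ and $\hat\Pi=\rho^2(\hat\cM\hat\cM^*+\rho^2)^{-1}$. Minimizing \eqref{eq:loss} first over $f$ and then over $\eta$ gives
\[
\hat\eta-\eta_0=(\hat J^*\hat\Pi\hat J+\rho^2)^{-1}\Bigl[\hat J^*\hat\Pi\bigl\{\hat E(\eta_0,f_0)+\hat\cM f_0\bigr\}-\rho^2\eta_0\Bigr].
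\]
We have $\|\hat\cM-\cM\|=O_p(n^{-1/2})=o_p(\rho)$ and $\rho\to0$. So $\hat\Pi$ converges in probability to the projection $\Pi$ onto the orthogonal complement of the range of $\cM$. The map $\Pi J$ is injective by Proposition~\ref{prop:oracle}(b).

Write $f_0=\cM^*G$ for a matrix $G$. The bounds $\|\hat\Pi\hat\cM\hat\cM^*\|\le\rho^2$ and $\|\hat\Pi\hat\cM\|\le\rho$ give
\[
\|\hat\Pi\hat\cM f_0\|\le\bigl(\rho^2+\rho\|\hat\cM-\cM\|\bigr)\|G\|=o_p(n^{-1/2}).
\]
Therefore
\[
\hat\eta-\eta_0=(J^*\Pi J)^{-1}J^*\Pi\,\hat E(\eta_0,f_0)+o_p(n^{-1/2}).
\]
The processes $\hat r_a$ and $\hat F_a$ jointly obey Donsker's theorem. Both $\hat E(\eta_0,f_0)$ and the later steps of Algorithm~\ref{alg} are compositions of smooth maps and the integration map $(G_1,G_2)\mapsto\int G_1\,dG_2$. The latter is Hadamard differentiable under a uniform bound on variation \citep[Lemma 3.9.17]{vdv1996}. The functional delta method completes the proof. \qed

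\end{document}
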